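\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dn}{dn}

\begin{document}
\title{Exact convergence region and optimal parameters of the two-parameter TSCSP method, and a sharp limit on its acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We give a necessary and sufficient condition for the convergence of the two-parameter two-step scale-splitting (TTSCSP) iteration for $(W+iT)u=b$. It holds for all square matrices and positive parameters for which the iteration is defined. The other results concern real symmetric positive semidefinite $W$ and $T$ without a common null vector. When one of the two is definite, we find in closed form the parameters that minimize the spectral radius itself, and the variable parameters that are optimal in the worst case over a given spectral interval. Compared with the known quasi-optimal parameters, they reduce the number of iterations per digit from order $\kappa$ to $O(\sqrt\kappa)$ and $O(\log\kappa)$, where $\kappa$ measures the spread of the spectrum. We then determine the exact worst-case residual of the best deterministic method that accesses $W$ and $T$ through $k$ solves with positive definite real combinations of them, and through products with the solutions. Over all such pairs this relative residual is $(\sqrt2-1)^{k-1}/\sqrt2$ in the $(W+T)^{-1}$-norm, and an accelerated scale-splitting iteration attains it. A convergence bound for the inexact iteration is also proved.

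\section{Introduction}\label{Sec1}

We are concerned with the linear system
\begin{equation}\label{sys}
Au=(W+iT)u=b,\qquad u,b\in\mathbb C^n,\quad i=\sqrt{-1}.
\end{equation}
Except in Theorem \ref{Thm1}, we assume that
\begin{equation}\label{hyp}
W,T\in\mathbb R^{n\times n}\ \text{are symmetric positive semidefinite},\qquad
{\rm null}(W)\cap{\rm null}(T)=\{0\}.
\end{equation}
Such systems come, for instance, from implicit time stepping and from frequency analysis in structural dynamics.

Many methods replace \eqref{sys} by a sequence of systems whose matrices are positive definite real combinations of $W$ and $T$. Among them are the method of Axelsson and Kucherov \cite{AK}, the PMHSS method of Bai, Benzi and Chen \cite{BBC} with $V=W$, and the preconditioned GSOR (PGSOR) and scale-splitting (SCSP) methods of Hezari et al.\ \cite{PGSOR,SCSP}. A two-step form of SCSP, called TSCSP, was proposed in \cite{TSCSP,ZHP}. Salkuyeh and Siahkolaei \cite{SS} gave each of its half-steps a parameter of its own.

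\medskip
\noindent{\bf The TTSCSP iteration method}: {\tt Choose} $\alpha,\beta>0$ {\tt and} $u^{(0)}\in\mathbb C^n$. {\tt For} $k=0,1,\ldots$ {\tt solve}
\begin{equation}\label{it}
\begin{cases}
(\alpha W+T)u^{(k+\frac12)}=i(W-\alpha T)u^{(k)}+(\alpha-i)b,\\
(W+\beta T)u^{(k+1)}=i(\beta W-T)u^{(k+\frac12)}+(1-\beta i)b.
\end{cases}
\end{equation}

Let $W$ be definite, and let $\mu_1<1\leqslant\mu_n$ be the extreme eigenvalues of $W^{-1}T$. Theorem 1 of \cite{SS} states that \eqref{it} converges if
\begin{equation}\label{old}
\frac{1-\mu_1}{1+\mu_1}<\alpha<\frac{\mu_n+1}{\mu_n-1},\qquad
\frac{\mu_n-1}{\mu_n+1}<\beta<\frac{1+\mu_1}{1-\mu_1}.
\end{equation}
Theorem 2 of \cite{SS} gives quasi-optimal parameters, that is, minimizers of an upper bound for the spectral radius. Both results estimate the two half-steps separately. Later work on this iteration and its relatives also gives quasi-optimal parameters \cite{DS,YW,LCHX}. The spectral radius itself was minimized under the restriction $\alpha=\beta$ in \cite{TSCSP}, and for some block triangular iterations in \cite{PGSOR,WL}. The best convergence factor known to us that is uniform in the spectrum is $(\sqrt2-1)^2\approx0.172$ per two solves \cite{AK,PGSOR}.

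In this paper the two half-steps are treated together. Theorem \ref{Thm1} replaces \eqref{old} by a necessary and sufficient condition, with no symmetry or definiteness assumption. To describe the rates, let \eqref{hyp} hold with $W$ definite, and put
\begin{equation}\label{kappa}
\kappa=\frac{\sqrt{(1+\mu_1^2)(1+\mu_n^2)}}{1+\mu_1\mu_n}.
\end{equation}
The parameters of \cite{SS} give the spectral radius $(\kappa-1)/(\kappa+1)$. Theorem \ref{Thm2} gives the true minimum, which is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Theorem \ref{Thm3} gives the worst-case optimal parameters when they may change between iterations; $O(\log(4\kappa))$ iterations per digit then suffice.

It remains to ask what further parameters, relaxation or Krylov acceleration can achieve. Theorem \ref{Thm4} answers this exactly, for every number of solves, in a class of deterministic methods that contains all the splittings named above. The upper bound comes from the extremal polynomials of Freund and Ruscheweyh \cite{FR}; see also \cite{BLO}. Their theorem amounts to optimality among polynomial iterations with one fixed inner matrix. Our contribution is the matching lower bound when the inner matrices and right-hand sides are chosen freely and adaptively. Lower bounds of this type are known for matrix-vector products \cite{Nem,DEM}, but we know of none for the present problem.

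Section \ref{Sec2} treats the stationary iteration and Section \ref{Sec3} variable parameters. Section \ref{Sec4} contains the lower bound, and Section \ref{Sec5} deals with inexact solves. Two examples are evaluated in Section \ref{Sec6}, and Section \ref{Sec7} concludes.

\section{The TTSCSP iteration method}\label{Sec2}

The iteration matrix of \eqref{it} is
\[
\G_{\alpha,\beta}=(W+\beta T)^{-1}(T-\beta W)(\alpha W+T)^{-1}(W-\alpha T).
\]

\begin{thm}\label{Thm1}
Let $W,T\in\mathbb C^{n\times n}$ and $\alpha,\beta>0$ be such that $\alpha W+T$ and $W+\beta T$ are nonsingular. Then $\rho(\G_{\alpha,\beta})<1$ if and only if every root $\mu$ of $\det(T-\mu W)=0$ satisfies
\begin{equation}\label{iff}
(\alpha-\beta)(1-|\mu|^2)+2(1+\alpha\beta)\re\mu>0
\end{equation}
and, in case $W$ is singular, $\beta>\alpha$.
\end{thm}

\begin{proof}
By the generalized Schur decomposition there are unitary $U,V$ such that $U^HWV$ and $U^HTV$ are upper triangular. Then $V^H\G_{\alpha,\beta}V$ is upper triangular. A pair $(w,t)$ of corresponding diagonal entries contributes the eigenvalue $N/D$, where
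\[
N=(t-\beta w)(w-\alpha t),\qquad D=(w+\beta t)(\alpha w+t)\neq0 .
\]
We have
\[
D-N=(\alpha+\beta)(w^2+t^2),\qquad D+N=(\alpha-\beta)(w^2-t^2)+2(1+\alpha\beta)wt .
\]
Since $|D|^2-|N|^2=\re\big[(D+N)\overline{(D-N)}\big]$, it follows that
\[
|D|^2-|N|^2=(\alpha+\beta)(|w|^2+|t|^2)\Big[(\alpha-\beta)(|w|^2-|t|^2)+2(1+\alpha\beta)\re(t\bar w)\Big].
\]
Thus $|N/D|<1$ exactly when the bracket is positive. The pairs with $w\neq0$ give the roots $\mu=t/w$, and for them this is \eqref{iff}. A pair with $w=0$ occurs exactly when $W$ is singular, and its bracket is $(\beta-\alpha)|t|^2$.
\end{proof}

From now on \eqref{hyp} is assumed. Since $W+T$ is definite, $W$ and $T$ can be diagonalized by one real congruence. After scaling and ordering its columns we obtain a nonsingular $X$ with
\[
X^TWX=\diag(\cos\theta_j),\quad X^TTX=\diag(\sin\theta_j),\qquad
0\leqslant\theta_1\leqslant\cdots\leqslant\theta_n\leqslant\tfrac\pi2 .
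\]
We call the $\theta_j$ the \emph{angles} of $(W,T)$. If $W$ is definite, the eigenvalues of $W^{-1}T$ are $\mu_j=\tan\theta_j$. Put
\[
\psi=\tfrac12(\theta_1+\theta_n),\qquad \Delta=\theta_n-\theta_1,\qquad \|v\|_X=\|X^{-1}v\|_2 .
\]
We have $\Delta<\pi/2$ if and only if $W$ or $T$ is definite. In that case we set $\kappa=1/\cos\Delta$, which agrees with \eqref{kappa}. We also write
\[
\alpha=\cot\varphi,\quad\beta=\tan\chi\quad(0<\varphi,\chi<\tfrac\pi2),\qquad
s=\varphi+\chi,\quad c=\cos(\varphi-\chi)>0 .
\]
Then $X^{-1}\G_{\alpha,\beta}X=\diag(\lambda(\theta_j))$, where
\begin{equation}\label{lam}
\lambda(\theta)=-\tan(\theta-\varphi)\tan(\theta-\chi)=\frac{\cos(2\theta-s)-c}{\cos(2\theta-s)+c}.
\end{equation}
The last denominator equals $2\cos(\theta-\varphi)\cos(\theta-\chi)$ and is positive on $[0,\pi/2]$.

\begin{cor}\label{Cor1}
Under \eqref{hyp}, $\rho(\G_{\alpha,\beta})<1$ if and only if
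\[
-2\theta_1<\arctan\alpha-\arctan\beta<\pi-2\theta_n ,
\]
or equivalently, $s\in J:=(2\theta_n-\frac\pi2,\,2\theta_1+\frac\pi2)$.
\end{cor}

\begin{proof}
By \eqref{lam}, $|\lambda(\theta_j)|<1$ if and only if $\cos(2\theta_j-s)>0$. As $|2\theta_j-s|<\pi$, this means $|2\theta_j-s|<\pi/2$. Finally, $s=\pi/2-\arctan\alpha+\arctan\beta$.
\end{proof}

\begin{rem}\label{Rem1}
Condition \eqref{old} says that both $\varphi$ and $\chi$ lie in $(\theta_n-\frac\pi4,\theta_1+\frac\pi4)$. By Corollary \ref{Cor1}, only their mean has to. For $\mu_1=0$ and $\mu_n=3$, say, the rectangle $1<\alpha<2$, $\frac12<\beta<1$ is replaced by the unbounded region $0<\alpha-\beta<\frac34(1+\alpha\beta)$.
\end{rem}

We next minimize the spectral radius. The minimum depends on the two extreme angles and on the angle nearest to their midpoint.

\begin{thm}\label{Thm2}
Let \eqref{hyp} hold, let $W$ or $T$ be definite, and suppose that there are at least three distinct angles. Put
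\[
\delta=2\min_j|\theta_j-\psi|,\qquad \omega=\tfrac12\arccos\sqrt{\cos\delta\cos\Delta}.
\]
Then
\[
\min_{\alpha,\beta>0}\rho(\G_{\alpha,\beta})
=\frac{\sqrt{\cos\delta}-\sqrt{\cos\Delta}}{\sqrt{\cos\delta}+\sqrt{\cos\Delta}}
\leqslant\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
The minimum is attained exactly at $(\alpha^*,\beta^*)$ and $(1/\beta^*,1/\alpha^*)$, where
\[
\alpha^*=\cot(\psi+\omega),\qquad\beta^*=\tan(\psi-\omega).
\]
\end{thm}

\begin{proof}
The interval $J$ contains $2\psi$, and by Corollary \ref{Cor1} only $s\in J$ has to be considered. On $J$ all the numbers $\xi_j(s)=\cos(2\theta_j-s)$ are positive. Let $M(s)$ be the largest and $m(s)$ the smallest of them. By \eqref{lam}, $\rho=\rho(\G_{\alpha,\beta})$ satisfies
\begin{equation}\label{ratio}
\frac{1+\rho}{1-\rho}=\max\Big\{\frac{M(s)}{c},\frac{c}{m(s)}\Big\}\geqslant\sqrt{\frac{M(s)}{m(s)}},
\end{equation}
with equality if and only if $c^2=M(s)m(s)$. Moreover $M(2\psi)=\cos\delta$ and $m(2\psi)=\cos\Delta$.

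Let $\theta_l$ be an angle nearest to $\psi$. Then $\theta_1<\theta_l<\theta_n$, and on $J$
\[
\frac{d}{ds}\log\frac{\xi_l(s)}{\xi_j(s)}=\tan(2\theta_l-s)-\tan(2\theta_j-s).
\]
Hence $\xi_l/\xi_1$ is strictly increasing and $\xi_l/\xi_n$ is strictly decreasing. Both are at most $M/m$, and both equal $\cos\delta/\cos\Delta$ at $s=2\psi$. So $s=2\psi$ is the only minimizer of $M/m$.

The left side of \eqref{ratio} is therefore at least $\sqrt{\cos\delta/\cos\Delta}$. Equality holds if and only if $s=2\psi$ and $c=\sqrt{\cos\delta\cos\Delta}$, that is, $\{\varphi,\chi\}=\{\psi+\omega,\psi-\omega\}$. Since $\delta<\Delta$, we have $0<\omega<\Delta/2$. Thus $\psi\pm\omega\in(\theta_1,\theta_n)$, and the two choices give positive parameters.
\end{proof}

\begin{rem}\label{Rem2}
(i) If only $\theta_1$ and $\theta_n$ are known, one can put $\delta=0$ in the formula for $\omega$. By \eqref{ratio} this gives $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The parameters of \cite[Theorem 2]{SS} are $\alpha=\cot\psi$ and $\beta=\tan\psi$. They correspond to $s=2\psi$, $c=1$, and give $\rho=(\kappa-1)/(\kappa+1)$.

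(ii) By Remark \ref{Rem1}, the optimal pairs satisfy \eqref{old} only if $\cos2\omega>\sin\Delta$, which forces $\cos\Delta>\sin^2\Delta$. So \eqref{old} excludes them whenever $\kappa\geqslant(1+\sqrt5)/2$.

(iii) If $\Delta<\pi/2$ and there are at most two distinct angles, then \eqref{lam} shows that $\rho\to0$ as $(\varphi,\chi)\to(\theta_n,\theta_1)$.
\end{rem}

\section{TTSCSP with variable parameters}\label{Sec3}

Let the $l$th iteration use parameters $\alpha_l,\beta_l>0$, and let $s_l,c_l,\lambda_l$ be the corresponding quantities in \eqref{lam}. Among all initial errors and all pairs with given $\theta_1<\theta_n$, the worst error reduction after $k$ iterations, in the norm $\|\cdot\|_X$, is
\begin{equation}\label{worst}
\max_{\theta_1\leqslant\theta\leqslant\theta_n}|\lambda_1(\theta)\cdots\lambda_k(\theta)|.
\end{equation}
Since $\lambda_l(0)\lambda_l(\pi/2)=1$, no sequence of parameters gives convergence for all initial guesses when $\Delta=\pi/2$. For $\Delta<\pi/2$ we use Zolotarev's functions, which are familiar from the ADI method.

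\begin{lem}[see \cite{Wac,BT}]\label{Lem1}
Let $0<\ell<1$. Let $\dn$ be the Jacobi function and $\mathsf K$ the complete elliptic integral of the first kind, both with modulus $\sqrt{1-\ell^2}$. Put $c_l^*=\dn\frac{(2l-1)\mathsf K}{2k}\in(\ell,1)$ for $l=1,\dots,k$. Then $\prod_{l=1}^k(\xi-c_l^*)/(\xi+c_l^*)$ attains its maximum modulus $Z_k(\ell)$ on $[\ell,1]$ with alternating signs at $k+1$ points, including both endpoints. Moreover,
\[
Z_k(\ell)\leqslant2\exp\Big(-\frac{\pi^2k}{2\log(4/\ell)}\Big).
\]
\end{lem}

If all $s_l$ equal $2\psi$, minimizing \eqref{worst} is the classical ADI parameter problem. The next theorem shows that nothing is gained from the other $k$ degrees of freedom.

\begin{thm}\label{Thm3}
Let \eqref{hyp} hold with $0<\Delta<\pi/2$, and let $\ell=1/\kappa$. The minimum of \eqref{worst} over all positive $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ equals
\[
Z_k(1/\kappa)\leqslant2\exp\Big(-\frac{\pi^2k}{2\log(4\kappa)}\Big).
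\]
It is attained at $\alpha_l=\cot(\psi+\omega_l)$, $\beta_l=\tan(\psi-\omega_l)$, where $\omega_l=\frac12\arccos c_l^*$.
\end{thm}

\begin{proof}
For any parameters we have $\lambda_1\cdots\lambda_k=N/D$, where
\[
N(\theta)=\prod_{l=1}^k\big(\cos(2\theta-s_l)-c_l\big),\qquad
D(\theta)=\prod_{l=1}^k\big(\cos(2\theta-s_l)+c_l\big),
\]
and $D>0$ on $[\theta_1,\theta_n]$. Let $N_*,D_*$ belong to the parameters in the theorem. These are positive because $0<\omega_l<\Delta/2$, and they have $s_l=2\psi$ and $c_l=c_l^*$. As $\theta$ runs through $[\theta_1,\theta_n]$, $\cos(2\theta-2\psi)$ runs from $\ell$ to $1$ and back. So $N_*/D_*$ has maximum modulus $Z_k(\ell)$, attained with alternating signs at $2k+1$ points.

Suppose that $|N/D|<Z_k(\ell)$ on $[\theta_1,\theta_n]$. Then $F=N_*D-ND_*$ is nonzero and alternates in sign at these points, so it has $2k$ zeros in $(\theta_1,\theta_n)$. The shift $\theta\mapsto\theta+\pi/2$ turns $(N,D)$ into $(-1)^k(D,N)$, and hence $F$ into $-F$. Thus $F$ has at least $4k$ zeros in a period of length $\pi$.

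On the other hand, $N$ and $D$ have the same coefficients of $e^{\pm2ik\theta}$, and so do $N_*$ and $D_*$. Therefore $F$ is a nonzero trigonometric polynomial in $2\theta$ of degree at most $2k-1$. It has at most $4k-2$ zeros in a period, a contradiction.
\end{proof}

\section{Optimal acceleration}\label{Sec4}

In this section $[\psi-\frac\Delta2,\psi+\frac\Delta2]\subseteq[0,\frac\pi2]$ is a given interval with $0<\Delta\leqslant\pi/2$. Let $\mathcal P$ be the set of all pairs $(W,T)$, of any order, that satisfy \eqref{hyp} and have their angles in this interval. Put
\[
H=\cos\psi\,W+\sin\psi\,T,\quad K=\cos\psi\,T-\sin\psi\,W,\quad
q=\tan\frac\Delta4,\quad \tau=\tan\frac\Delta2=\frac{2q}{1-q^2}\leqslant1 .
\]
Then $A=e^{i\psi}(H+iK)$. A real symmetric pair lies in $\mathcal P$ if and only if $H$ is positive definite and the eigenvalues of $H^{-1}K$ lie in $[-\tau,\tau]$. We write $\|v\|_{B}=(v^HBv)^{1/2}$ for positive definite $B$.

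\medskip
\noindent{\bf A method with $k$ solves}: The method is given $\psi$, $\Delta$, $n$ and $b$. At step $j=1,\dots,k$ it chooses the two real coefficients of a linear combination $C_j$ of $W$ and $T$, and a vector $v_j\in\mathbb C^n$. If $C_j$ is positive definite, it receives $z_j=C_j^{-1}v_j$, $Wz_j$ and $Tz_j$. Otherwise the request is refused. At the end it returns a vector $u\in\mathbb C^n$. Each choice, including $u$, is an arbitrary deterministic function of the data received before it.
\medskip

When started from zero, the SCSP, TSCSP, TTSCSP, PMHSS ($V=W$) and PGSOR iterations are of this form. This remains true with adaptively chosen parameters, and when they serve as preconditioners for GMRES or BiCGSTAB. Methods that use other information on $W$ and $T$, such as an incomplete factorization of $A$, are not covered.

\begin{thm}\label{Thm4}
For every $k\geqslant1$, the minimum over all methods with $k$ solves of
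\[
\sup_{(W,T)\in\mathcal P,\ b\neq0}\frac{\|b-Au\|_{H^{-1}}}{\|b\|_{H^{-1}}}
\]
equals
\[
\mathcal E_k=\frac{2q^k}{1+q^2}=\sin\frac\Delta2\,\tan^{k-1}\frac\Delta4 .
\]
The lower bound holds in each fixed dimension $n\geqslant3k+4$. In particular, for the class of all pairs satisfying \eqref{hyp}, $\mathcal E_k=(\sqrt2-1)^{k-1}/\sqrt2$.
\end{thm}

For the lower bound we construct the matrices while the method runs, following the resisting oracle idea of Nemirovsky \cite{Nem}. The difficulty is that the worst spectrum depends on inner matrices that the method has not yet chosen. We therefore answer the first $k-1$ requests according to one fixed measure $\nu$, and only then replace $\nu$ by a discrete measure consistent with those answers. Define $\nu$ on $[-\tau,\tau]$ by
\[
\int f\,d\nu=\frac{1-q^4}{2\pi}\int_0^{2\pi}\frac{f(\tau\cos\vartheta)}{|1+q^2e^{2i\vartheta}|^2}\,d\vartheta .
\]
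It is even, and it has mass one by Poisson's formula. For $t_1,t_2,\ldots\in(-1/\tau,1/\tau)$ put
\[
Q_j(x)=\prod_{l=1}^j(1-t_lx),\qquad \RR_j=\{p/Q_j:\ p\in\mathbb C[x],\ \deg p\leqslant j\}.
\]
These spaces are nested, and $\dim\RR_j=j+1$. Part (i) of the next lemma is an instance of Szeg\H{o} quadrature (see \cite{JNT}), and we include its short proof. Part (ii) is the key estimate.

\begin{lem}\label{Lem2}
Let $k\geqslant1$ and $t_1,\dots,t_{k-1}\in(-1/\tau,1/\tau)$. There is a probability measure $\hat\nu$, supported on exactly $k+1$ points of $[-\tau,\tau]$ including $\pm\tau$, with the following properties.
\begin{itemize}
\item[(i)] $\int pQ_{k-1}^{-2}\,d\hat\nu=\int pQ_{k-1}^{-2}\,d\nu$ for all polynomials $p$ of degree at most $2k-1$.
\item[(ii)] For every $t_k\in(-1/\tau,1/\tau)$ and every $R\in\RR_k$ with $R(i)=1$, we have $\|R\|_{L^2(\hat\nu)}\geqslant\mathcal E_k$.
\end{itemize}
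\end{lem}

\begin{proof}
Let $x=x(w)=\frac\tau2(w+w^{-1})$. Define $a_j\in(-1,1)$ by $\tau t_j=2a_j/(1+a_j^2)$. All products below run over $1\leqslant j\leqslant k-1$. With $C=\prod(1+a_j^2)$ we have
\begin{equation}\label{Qw}
C\,Q_{k-1}(x(w))=\prod(1-a_jw)(1-a_j/w).
\end{equation}
Put
\[
D(w)=(1+q^2w^2)\prod(1-a_jw)^2,\qquad \widetilde D(w)=w^{2k}D(1/w),\qquad E=\widetilde D-D,
\]
\[
B(w)=\prod\frac{w-a_j}{1-a_jw},\qquad
\Theta(w)=\frac{\widetilde D(w)}{D(w)}=\frac{w^2+q^2}{1+q^2w^2}\,B(w)^2 .
\]
The function $\Theta$ is a Blaschke product of degree $2k$, so $w\Theta'/\Theta=|\Theta'|>0$ on the unit circle. The set $\Lambda=\{w:\Theta(w)=1\}$ consists of $2k$ points of the circle. It contains $\pm1$ and is closed under conjugation. Thus $E$ has degree $2k$, its zeros are simple and form $\Lambda$, and $x(\Lambda)$ consists of $k+1$ points including $\pm\tau$. Define
\[
\int f\,d\hat\nu=(1-q^4)\sum_{\zeta\in\Lambda}\frac{f(x(\zeta))}{|1+q^2\zeta^2|^2\,|\Theta'(\zeta)|}.
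\]

(i) Let $F=w^{2k-1}p(x(w))/(D\widetilde D)$. Its numerator is a polynomial of degree at most $4k-2$, and $wF=p(x)/|D|^2$ on the circle. The function
\[
\frac{F}{\Theta-1}=\frac{w^{2k-1}p(x(w))}{\widetilde DE}=-F+\frac{w^{2k-1}p(x(w))}{DE}
\]
is $O(w^{-2})$ at infinity, so its residues add up to zero. Its poles lie in $\Lambda$ and in the open unit disc. In that disc the last term is analytic. Therefore
\[
\sum_{\zeta\in\Lambda}\frac{p(x(\zeta))}{|D(\zeta)|^2|\Theta'(\zeta)|}
=\frac1{2\pi i}\oint_{|w|=1}F\,dw
=\frac1{2\pi}\int_0^{2\pi}\frac{p(\tau\cos\vartheta)}{|D(e^{i\vartheta})|^2}\,d\vartheta .
\]
By \eqref{Qw}, $|D|=C\,|1+q^2w^2|\,Q_{k-1}(x)$ on the circle, and (i) follows. The choices $p=Q_{k-1}^2$ and $p=xQ_{k-1}^2$ show that $\hat\nu$ has mass one and mean zero.

(ii) Write $R=p/Q_k$ and $g=(1-t_kx)R=p/Q_{k-1}$. By \eqref{Qw},
\[
\Phi(w):=\frac{C\,w^kp(x(w))}{w\,(x(w)-i)\,E(w)}
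=\frac{g(x(w))\,B(w)}{(x(w)-i)(1+q^2w^2)(\Theta(w)-1)} .
\]
Here $w(x(w)-i)=\frac\tau2(w-w_0)(w-1/w_0)$ with $w_0=-iq$. In the first expression, the numerator is a polynomial of degree at most $2k$ and the denominator has degree $2k+2$. So the residues of $\Phi$ at $w_0$, at $1/w_0$ and on $\Lambda$ add up to zero.

From $E(1/w)=-w^{-2k}E(w)$ we get $\Phi(1/w)=-w^2\Phi(w)$. Hence the form $\Phi\,dw$ is invariant under $w\mapsto1/w$, and the residues at $w_0$ and $1/w_0$ are equal. Since $\Theta(w_0)=0$ and $x'(w_0)=\frac\tau2(1+q^{-2})$, their sum has modulus
\[
\frac{4q^2\,|g(i)|\,|B(w_0)|}{\tau(1+q^2)(1-q^4)} .
\]
On the circle $|x(w)-i|=\frac{\tau}{2q}|1+q^2w^2|$. So the moduli of the residues on $\Lambda$ add up to
\[
\frac{2q}{\tau(1-q^4)}\int|g|\,d\hat\nu .
\]
Also $|g(i)|^2=1+t_k^2$ and $|B(w_0)|^2=\prod\frac{q^2+a_j^2}{1+q^2a_j^2}\geqslant q^{2k-2}$. The triangle inequality now gives
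\[
\int|g|\,d\hat\nu\geqslant\frac{2q}{1+q^2}\,|g(i)|\,|B(w_0)|\geqslant\mathcal E_k\sqrt{1+t_k^2}.
\]
Finally, $\hat\nu$ has mean zero and $\tau\leqslant1$, so the Cauchy--Schwarz inequality yields
\[
\int|g|\,d\hat\nu\leqslant\|R\|_{L^2(\hat\nu)}\Big(1+t_k^2\int x^2d\hat\nu\Big)^{1/2}
\leqslant\|R\|_{L^2(\hat\nu)}\sqrt{1+t_k^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm4}]
\emph{Lower bound.} Fix a method and $n\geqslant3k+4$. Take a real unit vector $y_0$ and let $b=e^{i\psi}y_0$, so that \eqref{sys} reads $(H+iK)u=y_0$.

For the pair to be constructed, $\pm\tau$ will be the extreme eigenvalues of $H^{-1}K$. The positive definite combinations of $W$ and $T$ are then the positive multiples of $H-tK$ with $|t|<1/\tau$. All other requests are refused, and for such a step we put $t_j=0$ and $v_j=0$ in the construction. After rescaling $v_j$, we may assume that step $j$ asks for $z_j=(H-t_jK)^{-1}v_j$, $Hz_j$ and $Kz_j$.

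\emph{The answers.} We define real functions $f_j\in\RR_j$, real vectors $y_j$ and a linear map $U$ with $Uf_j=y_j$, starting from $f_0=1$. Suppose that $(t_j,v_j)$ has been received.
\begin{itemize}
\item If $j<k$, choose $f_j$ so that $f_0,\dots,f_j$ is a $\nu$-orthonormal basis of $\RR_j$.
\item If $j=k$, take $\hat\nu$ from Lemma \ref{Lem2}. It has $k+1$ atoms, so restriction identifies $\RR_k$ with $L^2(\hat\nu)$. By part (i), $f_0,\dots,f_{k-1}$ are $\hat\nu$-orthonormal. Choose $f_k$ to complete them to a $\hat\nu$-orthonormal basis.
\end{itemize}
Choose a real unit vector $y_j$ orthogonal to $y_0,\dots,y_{j-1}$ and to the real and imaginary parts of $v_1,\dots,v_j$. Put
\[
g_j=\sum_{l<j}(y_l^Tv_j)f_l\in\RR_{j-1},\qquad v_j'=v_j-Ug_j ,
\]
and answer
\begin{equation}\label{ans}
z_j=U\Big(\frac{g_j}{1-t_jx}\Big)+v_j',\qquad Hz_j=z_j,\qquad Kz_j=U\Big(\frac{xg_j}{1-t_jx}\Big).
\end{equation}
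Both arguments of $U$ lie in $\RR_j$, where $U$ is already defined. By construction, each $v_j'$ is orthogonal to all of $y_0,\dots,y_k$. After $k$ steps the method returns a vector $u$.

\emph{The matrices.} The map $U:L^2(\hat\nu)\to\mathbb C^n$ is an isometry that takes real functions to real vectors. Let $K=UM_xU^*$, where $M_x$ is multiplication by $x$. Then $K$ is real symmetric with extreme eigenvalues $\pm\tau$. The space
\[
\RR'=\{p/Q_k:\ \deg p\leqslant k-1\}
\]
has codimension one in $L^2(\hat\nu)$ and contains every $g_j/(1-t_jx)$. Let $h$ be a real unit function orthogonal to $\RR'$, and let $y=Uh$. Since $n\geqslant3k+4$, there is a real unit vector $d$ orthogonal to $y_0,\dots,y_k$ and to the real and imaginary parts of $v_1,\dots,v_k,u$. For $L\geqslant0$ put
\[
P=I-L\,dy^T,\qquad H=P^TP .
\]
The matrix $P$ is nonsingular because $y^Td=0$. Since $Kd=0$, we have $K=P^TKP$. Thus $H^{-1}K=P^{-1}KP$, and $H,K$ define a pair in $\mathcal P$ with the announced extreme eigenvalues.

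From $y^Tz_j=d^Tz_j=0$ we get $Hz_j=z_j$. From $Kv_j'=0$ we get the last formula in \eqref{ans}. Consequently $(H-t_jK)z_j=Ug_j+v_j'=v_j$. All answers are therefore correct for every $L$, and on this pair the method returns $u$.

\emph{The residual.} We have $P^Ty_0=y_0$ and $\|v\|_{H^{-1}}=\|P^{-T}v\|_2$. Hence $\|b\|_{H^{-1}}=1$, and
\[
\|b-Au\|_{H^{-1}}^2=\|y_0-(I+iK)Pu\|_2^2=\|y_0-(I+iK)u\|_2^2+L^2|y^Tu|^2 .
\]
If $y^Tu\neq0$, the choice $L=1/|y^Tu|$ makes the residual at least $1>\mathcal E_k$. If $y^Tu=0$, then $g=U^*u$ lies in $\RR'$. The function
\[
R=1-(1+ix)g=U^*\big(y_0-(I+iK)u\big)
\]
then belongs to $\RR_k$ and satisfies $R(i)=1$. By Lemma \ref{Lem2}(ii), the residual is at least $\|R\|_{L^2(\hat\nu)}\geqslant\mathcal E_k$.

\medskip
\emph{Upper bound.} We realize the polynomials of \cite{FR,BLO} by scale-splitting steps. Let $\gamma=\cos\frac\Delta2$ and $\sigma=\sin\frac\Delta2$. The map $\mathcal S(u)=H^{-1}(e^{-i\psi}b-iKu)$ is the first half-step of \eqref{it} with $\alpha=\cot\psi$. Define
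\begin{equation}\label{acc}
\begin{aligned}
u^{(1)}&=\gamma^2\mathcal S(0),\qquad
u^{(2)}=\gamma(1-\gamma)\,\mathcal S(0)+\gamma^2\mathcal S(\mathcal S(0)),\\
u^{(j+1)}&=(1-q^2)\,\mathcal S(u^{(j)})+q^2u^{(j-1)},\qquad j\geqslant2 .
\end{aligned}
\end{equation}
Computing $u^{(k)}$ is a method with $k$ solves. Since $\mathcal S$ multiplies the error by $-iH^{-1}K$, we have
\[
H^{-1/2}(b-Au^{(j)})=R_j(H^{-1/2}KH^{-1/2})\,H^{-1/2}b,
\]
where
\[
R_1=\sigma^2-i\gamma^2x,\quad R_2=1-\gamma-i\gamma(1-\gamma)x-\gamma^2x^2,\quad
R_{j+1}=-i(1-q^2)xR_j+q^2R_{j-1}.
\]
We claim that
\[
R_j(\tau\cos\vartheta)=(-i)^j\sigma q^{j-1}\big[(\gamma\cos\vartheta+i\sigma)\cos(j-1)\vartheta-\sin\vartheta\sin(j-1)\vartheta\big].
\]
For $j=1,2$ this follows from $\gamma\tau=\sigma$ and $\sigma q=1-\gamma$. For larger $j$ it follows by induction, because $(1-q^2)\tau=2q$ and the bracket satisfies the Chebyshev recurrence in $j$. The squared modulus of the bracket is
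\[
1-\big(\gamma\sin\vartheta\cos(j-1)\vartheta+\cos\vartheta\sin(j-1)\vartheta\big)^2\leqslant1 .
\]
Hence $|R_k|\leqslant\sigma q^{k-1}=\mathcal E_k$ on $[-\tau,\tau]$. The last assertion of the theorem is the case $\Delta=\pi/2$.
\end{proof}

\begin{cor}\label{Cor2}
Take $m\geqslant1$ Chebyshev-accelerated TTSCSP iterations from zero, with $\alpha=\cot\psi$, $\beta=\tan\psi$ and the spectral interval $[-\tau^2,0]$. In the sense of Theorem \ref{Thm4}, the worst-case residual is at most $1+q^2<1.172$ times that of any method with $2m$ solves.
\end{cor}

\begin{proof}
Here $\G_{\alpha,\beta}=-(H^{-1}K)^2$. The residual is therefore reduced by a factor of at most
\[
\frac1{\cosh\big(m\operatorname{arcosh}(1+2/\tau^2)\big)}=\frac{2q^{2m}}{1+q^{4m}}\leqslant(1+q^2)\,\mathcal E_{2m},
\]
and $q\leqslant\sqrt2-1$.
\end{proof}

\begin{rem}
The optimal worst-case factor of PGSOR \cite{PGSOR} is $q^2$ per two solves. Theorem \ref{Thm4} shows that no method in the class has a smaller worst-case asymptotic factor, even though complex right-hand sides are allowed. In particular, the uniform factor $0.172$ cannot be lowered by adding parameters or half-steps.
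\end{rem}

\section{Inexact TTSCSP}\label{Sec5}

Let $H_\varphi=\cos\varphi\,W+\sin\varphi\,T$. The first half-step of \eqref{it} adds to the current iterate the solution $z$ of $H_\varphi z=e^{-i\varphi}r$, where $r$ is the current residual. The second does the same with $\chi$ in place of $\varphi$. For inexact solves, the explicit sufficient condition in \cite[Section 3]{SS} requires $\rho(\G_{\alpha,\beta})<{\rm cond}(W)^{-1/2}$. In the norm $\|\cdot\|_X$ this restriction disappears.

\begin{thm}\label{Thm5}
Let \eqref{hyp} hold, let $\alpha,\beta>0$, and let $u^*$ solve \eqref{sys}. Suppose that the two corrections are computed with relative errors at most $\eta_1$ in $\|\cdot\|_{H_\varphi}$ and $\eta_2$ in $\|\cdot\|_{H_\chi}$. Then
\[
\|u^*-u^{(k+1)}\|_X\leqslant\Big(\rho(\G_{\alpha,\beta})+\frac{\eta_1+\eta_2+\eta_1\eta_2}{m_\alpha m_\beta}\Big)\|u^*-u^{(k)}\|_X,
\qquad m_a=\frac{\min\{1,a\}}{\sqrt{1+a^2}} .
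\]
Thus the inexact iteration converges on the whole region of Corollary \ref{Cor1}, provided that $\eta_1+\eta_2+\eta_1\eta_2<m_\alpha m_\beta(1-\rho(\G_{\alpha,\beta}))$.
\end{thm}

\begin{proof}
Let $f=u^*-u^{(k)}$ and $\hat f=X^{-1}f$. For all $j$ we have $\cos(\theta_j-\varphi)\geqslant\min\{\cos\varphi,\sin\varphi\}=m_\alpha$. The exact first correction satisfies $(X^{-1}z)_j=e^{i(\theta_j-\varphi)}\hat f_j/\cos(\theta_j-\varphi)$, so $\|z\|_{H_\varphi}^2\leqslant\|f\|_X^2/m_\alpha$. Also $\|v\|_X^2\leqslant\|v\|_{H_\varphi}^2/m_\alpha$ for every $v$. The first inner error thus has $X$-norm at most $\eta_1\|f\|_X/m_\alpha$.

The exact half-step multiplies $\hat f_j$ by $-i\tan(\theta_j-\varphi)$, whose modulus is at most $1/m_\alpha$. So the error after the inexact half-step has norm at most $(1+\eta_1)\|f\|_X/m_\alpha$. The same estimates hold for the second half-step with $m_\beta$ and $\eta_2$. Hence the new error differs from $\G_{\alpha,\beta}f$ by at most $\big(\eta_1+\eta_2(1+\eta_1)\big)\|f\|_X/(m_\alpha m_\beta)$. Finally, $\|\G_{\alpha,\beta}f\|_X\leqslant\rho(\G_{\alpha,\beta})\|f\|_X$, since $X^{-1}\G_{\alpha,\beta}X$ is diagonal.
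\end{proof}

\section{Numerical examples}\label{Sec6}

We evaluate the formulas for the first two test problems of \cite{SS}; no new runs are reported. Let $L_h$ be the five-point negative Dirichlet Laplacian on the unit square with mesh size $h$. As $h\to0$, its smallest eigenvalue tends to $2\pi^2$ and its largest grows like $8h^{-2}$.

\begin{example}\label{Ex1}
Let $W=L_h+(3-\sqrt3)h^{-1}I$ and $T=L_h+(3+\sqrt3)h^{-1}I$. Then $\mu_1\to1$ and $\mu_n\to2+\sqrt3$.
\end{example}

\begin{example}\label{Ex2}
Let $W=L_h-\pi^2I$ and $T=10\pi I+0.02L_h$. Then $\mu_1\to0.02$ and $\mu_n\to0.04+10/\pi$.
\end{example}

\begin{table}[ht]
\centering
\caption{Parameters and convergence factors per two solves, in the limit $h\to0$.}\label{Tbl1}
\medskip
\begin{tabular}{lcccc}\hline
 & \multicolumn{2}{c}{Example \ref{Ex1}} & \multicolumn{2}{c}{Example \ref{Ex2}}\\
 & $(\alpha,\beta)$ & factor & $(\alpha,\beta)$ & factor\\ \hline
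Theorem 2 of \cite{SS} & $(0.58,1.73)$ & $0.072$ & $(1.33,0.75)$ & $0.520$\\
Theorem \ref{Thm2} with $\delta=0$ & $(0.35,1.16)$ & $0.036$ & $(0.47,0.16)$ & $0.281$\\
Iteration \eqref{acc} & & $0.017$ & & $0.104$\\ \hline
\end{tabular}
\end{table}

On their finest mesh for the exact iteration, the authors of \cite{SS} found the pairs $(0.30,1.1)$ and $(0.45,0.1)$ by experiment. Table \ref{Tbl1} shows that these are close to the values from Theorem \ref{Thm2}, and far from the quasi-optimal ones.

\section{Conclusion}\label{Sec7}

We have found the exact convergence region of the TTSCSP method. For semidefinite pairs with one definite member, we have also found its optimal constant parameters and its worst-case optimal variable parameters. Under \eqref{hyp}, convergence persists for inexact solves, with energy-norm tolerances that depend only on the parameters and the spectral radius. Finally, among deterministic methods with $k$ solves, the best worst-case relative residual is exactly $\sin(\Delta/2)\tan^{k-1}(\Delta/4)$, and one inner matrix is enough to reach it. Randomized methods and indefinite inner matrices are not covered by this lower bound.

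\end{document}
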